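# LASSO-TYPE ASYMPTOTICS FROM A SINGLE COMPARISON

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper gives a short proof of Radchenko's theorem on Lasso-type estimators with a penalty exponent below one. A single comparison of two values of the criterion yields an exact identity for the estimator, from which sparsity and all three limiting regimes are read off. The same comparison also handles an example with nearly singular design.

*Key words and phrases.* Bridge estimator, Lasso, oracle property, penalized regression.

## 1. INTRODUCTION

Consider observations

$$Y_i=x_i'\beta+\epsilon_i,\qquad i=1,\dots,n,$$

where $\beta\in\mathbb R^d$ is unknown, the vectors $x_i$ are nonrandom, and the $\epsilon_i$ are independent copies of a variable with mean zero and variance $\sigma^2$. Given an exponent $\gamma>0$ and a weight $\lambda_n>0$, let $\widehat\beta_n$ be any measurable choice of a global minimizer of

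$$H_n(\alpha)=\sum_{i=1}^n(Y_i-x_i'\alpha)^2+\lambda_n\sum_{j=1}^d|\alpha_j|^\gamma .$$

This family of estimators goes back to Frank and Friedman (1993), and its member with $\gamma=1$ is the Lasso of Tibshirani (1996). Two assumptions on the design are in force throughout:

(D1) the matrices $C_n=n^{-1}\sum_{i\le n}x_ix_i'$ are nonsingular and have a limit $C$;

(D2) $\max_{i\le n}x_i'x_i=o(n)$.

Take $\gamma<1$ and $C$ nonsingular. Knight and Fu (2000) studied weights of order at most $n^{1/2}$. Radchenko (2005, Theorem 1) treated weights that grow faster than $n^{\gamma/2}$ and slower than $n$. He showed that the zero coefficients are then estimated exactly with probability tending to one, and he described three limiting regimes for the other coefficients. His proof starts from the consistency theorem of Knight and Fu and obtains a rate of convergence from a local expansion of $H_n$. It then proves sparsity by a second comparison, split into two cases, and finishes with the Argmax theorem.

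Huang, Horowitz and Ma (2008) and Masuda and Shimizu (2017) also establish a rate first, then sparsity, then the limit law, as Fan and Li (2001) had done for local minimizers. The shortest argument I know is that of Suzuki and Yoshida (2020, Theorems 1–3). They get the rate by comparing the estimator with $\beta$, insert the rate into the first-order conditions to exclude spurious nonzero coordinates, and then solve the first-order conditions in the remaining coordinates. Their limit theorem is stated for a negligible bias, but their three steps extend to Radchenko's whole range if the rate is taken to be $n^{-1/2}+\lambda_n/n$.

Section 2 replaces these three steps by one. It writes down a vector $\widetilde\beta$ that has the claimed form and shows that $H_n(\widehat\beta_n)\le H_n(\widetilde\beta)$ forces $\widehat\beta_n=\widetilde\beta$. No consistency or rate for $\widehat\beta_n$ is needed beforehand, and neither first-order conditions nor the Argmax theorem are used. Section 3 applies the same comparison to Radchenko's example of nearly singular design.

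Several ingredients are borrowed. Kim, Choi and Oh (2008) identified a global minimizer with the oracle least-squares estimator through a coordinatewise lower bound on the criterion. They worked with the SCAD penalty, which is flat away from the origin and so creates no bias there. Constructing a sparse candidate and then verifying it is also the idea of the primal-dual witness method (Wainwright 2009; Loh and Wainwright 2017). The tangent bound on a concave penalty underlies the local linear approximation of Zou and Li (2008), and the chord bound used alongside it appears in Suzuki and Yoshida. The contribution here is the choice of $\widetilde\beta$. Its bias term uses a *bounded* slope of the penalty, evaluated at $\widehat\beta_n$ itself. This makes the comparison exact while keeping $\widetilde\beta$ close to $\beta$, wherever $\widehat\beta_n$ may lie.

The arrow $\rightsquigarrow$ stands for convergence in distribution. For positive sequences, $a_n\ll b_n$ means $a_n=o(b_n)$.

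## 2. NONSINGULAR DESIGN

In this section $C$ is nonsingular. Let $J=\{j:\beta_j\ne0\}$. For $\alpha\in\mathbb R^d$, write $\alpha^*$ for the subvector indexed by $J$ and $\alpha^z$ for the complementary subvector; either may be empty. Let $A_n$ and $A$ be the $J\times J$ blocks of $C_n$ and $C$, let $Z^*$ have the $N(0,\sigma^2A)$ distribution, and set

$$\Upsilon^*=\tfrac\gamma2\big(\operatorname{sgn}(\beta_j)|\beta_j|^{\gamma-1}\big)_{j\in J}.$$

**Theorem 1** (Radchenko). *Let $0<\gamma<1$ and $n^{\gamma/2}\ll\lambda_n\ll n$. Then $\mathbb P\{\widehat\beta_n^z=0\}\to1$. Moreover,*

(i) *$n^{1/2}(\widehat\beta_n^*-\beta^*)\rightsquigarrow A^{-1}Z^*$ when $\lambda_n\ll n^{1/2}$;*

(ii) *$n^{1/2}(\widehat\beta_n^*-\beta^*)\rightsquigarrow A^{-1}[Z^*-\lambda_0\Upsilon^*]$ when $\lambda_nn^{-1/2}\to\lambda_0\in(0,\infty)$;*

(iii) *$n\lambda_n^{-1}(\widehat\beta_n^*-\beta^*)\to-A^{-1}\Upsilon^*$ in probability when $n^{1/2}\ll\lambda_n$.*

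> **Remark.** The original statement of (iii) omits the minus sign. To see that it is needed, take $d=1$ and $\beta>0$. The penalized estimator cannot exceed the least-squares estimator in absolute value, so the limit cannot be positive.

*Proof.* The statement is unaffected by reversing the sign of a covariate together with its coefficient, so assume $\beta_j>0$ for $j\in J$. Suppress the index $n$ on $\widehat\beta_n$ and on all newly defined quantities. Let $c$ be the smallest eigenvalue of $C_n$, and put

$$\mu=\lambda_n/n,\qquad \tau=(\mu/c)^{1/(2-\gamma)},\qquad W=n^{-1}\sum_{i\le n}\epsilon_ix_i .$$

Since $c$ has a positive limit, the hypothesis on $\lambda_n$ gives $n^{-1/2}+\mu\ll\tau\ll1$. By (D1), (D2) and Lindeberg's central limit theorem, $n^{1/2}W\rightsquigarrow N(0,\sigma^2C)$.

Define $S=(S_j)_{j\in J}$ by

$$2S_j=\begin{cases}\gamma\,\widehat\beta_j^{\,\gamma-1}&\text{if }\widehat\beta_j\ge\beta_j/2,\\ (\beta_j/2)^{\gamma-1}&\text{otherwise.}\end{cases}$$

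Then $0<2S_j\le(\beta_j/2)^{\gamma-1}$, and

$$|\widehat\beta_j|^\gamma-a^\gamma\ \ge\ 2S_j(\widehat\beta_j-a)\qquad\text{for all }a\ge\beta_j/2. \tag{1}$$

In the first case, (1) says that a concave function lies below its tangent. In the second case $\widehat\beta_j<a$, so $|\widehat\beta_j|^\gamma\ge a^{\gamma-1}\widehat\beta_j$, and the left side of (1) is at least $a^{\gamma-1}(\widehat\beta_j-a)\ge2S_j(\widehat\beta_j-a)$.

Define the comparison point $\widetilde\beta$ by

$$\widetilde\beta^z=0,\qquad \widetilde\beta^*=\beta^*+A_n^{-1}(W^*-\mu S), \tag{2}$$

and set $g=W-C_n(\widetilde\beta-\beta)$, so that $g^*=\mu S$. Because $S$ is bounded, both $\widetilde\beta-\beta$ and $g$ are $O_p(n^{-1/2}+\mu)=o_p(\tau)$. Hence the event

$$E=\big\{\widetilde\beta_j\ge\beta_j/2\text{ for all }j\in J,\quad 2|g_j|<c\tau\text{ for all }j\notin J\big\}$$

has probability tending to one.

Write $e=\widehat\beta-\widetilde\beta$. The residual sum of squares at $\widehat\beta$ minus that at $\widetilde\beta$ equals $n(e'C_ne-2g'e)$. Therefore

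$$0\ \ge\ \frac{H_n(\widehat\beta)-H_n(\widetilde\beta)}{n}\ \ge\ \sum_{j=1}^d\Big[ce_j^2-2g_je_j+\mu\big(|\widehat\beta_j|^\gamma-|\widetilde\beta_j|^\gamma\big)\Big]. \tag{3}$$

On $E$, the $j$th summand is positive unless $e_j=0$, in which case it vanishes. Indeed, for $j\in J$ it is at least $ce_j^2$, by $g_j=\mu S_j$ and inequality (1) with $a=\widetilde\beta_j$. For $j\notin J$ it equals

$$c\big(e_j^2+\tau^{2-\gamma}|e_j|^\gamma\big)-2g_je_j\ \ge\ (c\tau-2|g_j|)\,|e_j|,$$

because $e_j^2\ge\tau|e_j|$ when $|e_j|\ge\tau$, and $\tau^{2-\gamma}|e_j|^\gamma\ge\tau|e_j|$ when $|e_j|\le\tau$. Thus (3) forces $\widehat\beta=\widetilde\beta$ on $E$.

In particular, $\mathbb P\{\widehat\beta^z=0\}\to1$. Also $\widehat\beta\to\beta$, and hence $S\to\Upsilon^*$, in probability. On $E$, formula (2) reads

$$\widehat\beta^*-\beta^*=A_n^{-1}(W^*-\mu S). \tag{4}$$

Multiply by $n^{1/2}$ and apply Slutsky's lemma to get (i) and (ii). For (iii), divide by $\mu$ and note that $W^*/\mu=O_p(n^{1/2}/\lambda_n)=o_p(1)$. □

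Identity (4) holds with probability tending to one throughout the range $n^{\gamma/2}\ll\lambda_n\ll n$. It therefore also describes the estimator when $\lambda_nn^{-1/2}$ has no limit.

## 3. NEARLY SINGULAR DESIGN

The proof that $\widehat\beta=\widetilde\beta$ on $E$ is deterministic, and it requires only that $C_n$ be nonsingular. It thus remains available when the limit $C$ is singular, provided that the probability of $E$ is checked again. Radchenko's second theorem concerns critical weights, for which the limit is the minimizer of a random function, and it is not reproved here. His example with larger weights, which he treated by a separate argument, follows from one variance calculation. The notation is that of the preceding proof.

**Example.** Let $d=2$, $\beta_1=0$, $\beta_2\ne0$ and $0<\gamma<1$. As before, one may take $\beta_2>0$. Suppose that

$$C_n=\begin{pmatrix}1&r_n\\ r_n&1\end{pmatrix},\qquad 0<r_n<1,\quad r_n\to1 .$$

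Here $A_n=1$ and $c=1-r_n$. Put $b_n=(nc)^{1/2}$ and assume $b_n^\gamma\ll\lambda_n\ll b_n^2$. Since $\tau^{2-\gamma}=\mu/c=\lambda_n/b_n^2$, this gives $b_n^{-1}+\mu/c\ll\tau$ and $\mu\to0$.

By (2), $\widetilde\beta_2-\beta_2=W_2-\mu S=o_p(1)$, and

$$g_1=(W_1-r_nW_2)+r_n\mu S .$$

The term in parentheses has mean zero and variance $\sigma^2(1-r_n^2)/n\le2\sigma^2c/n$. Consequently $g_1/c=O_p(b_n^{-1}+\mu/c)=o_p(\tau)$, and $\mathbb P(E)\to1$. The last paragraph of the proof of Theorem 1 now applies unchanged: $\mathbb P\{\widehat\beta_1=0\}\to1$, and $\widehat\beta_2$ obeys (i)–(iii) with $A=1$.

Radchenko worked out the case $\gamma=1/2$, $\lambda_n=n^{1/4}$ and $r_n=1-c_0/a_n$, where $c_0>0$ and $1\ll a_n\ll n^{1/2}$. It lies in the above range and falls under (i).
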